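# Minimax rates and empirical likelihood for the coefficients of a partially linear model with missing response data

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study a partially linear model in which $N$ covariate vectors, but only about $n$ responses, are observed. We ask how much the incomplete cases contribute to inference on the regression coefficients. The nonparametric covariate has dimension $q$ and a density that is bounded above and below but need not be smooth. The baseline function and the conditional mean of the bounded linear covariates have known Hölder orders $\alpha$ and $\gamma$. Responses are missing at random, with a selection probability of order $n/N$ that is known or sufficiently smooth. With $\lambda=\min(\alpha,1)+\min(\gamma,1)$, the minimax rate is
$$n^{-1/2}+\big(n^{\lambda}N^{\alpha+\gamma}\big)^{-1/(q+2\lambda)},$$
up to a factor $n^{o(1)}$ in the lower bound. This factor is absent if $\alpha,\gamma\le1$ or if $q\le2$. Root-$n$ estimation is possible exactly when $N$ is at least of order $n^{q/(2\alpha+2\gamma)}$. We construct an asymptotically chi-squared empirical likelihood ratio whose confidence regions shrink at the displayed rate, up to an arbitrarily slowly growing factor. If the selection probability is unknown and has Hölder order below $q/2-\alpha$, no number of incomplete cases gives the root-$n$ rate.

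## 1. Introduction

In medical studies, covariates are often recorded for a whole cohort while the response is measured for only part of it. One can analyze the complete cases alone, or bring in the other subjects by imputation and weighting. To choose between these, one needs to know what the incomplete cases can contribute under the best possible method.

Let $Z=(X,T)$, with $X\in\mathbb R^d$ and $T\in[0,1]^q$. We observe $N$ independent copies of $(Z,\delta,\delta Y)$, where $\delta=1$ if $Y$ is available and $\delta=0$ otherwise. The model is
$$Y=X^{\mathsf T}\beta+g(T)+\varepsilon,\qquad E(\varepsilon\mid Z)=0. \tag{1.1}$$
The response is missing at random:
$$P(\delta=1\mid Z,Y)=p(Z)=\pi w(Z),\qquad \pi=n/N\le1,$$
where $w$ is bounded away from zero and infinity. There are thus of order $n$ complete cases. The functions $g$ and $\mu(t)=E(X\mid T=t)$ have Hölder orders $\alpha>0$ and $\gamma>0$. The density of $T$ is unknown, and is only assumed to be bounded above and below.

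For $q=1$ and a fixed response rate, model (1.1) was studied by Wang, Linton and Härdle [15] and by Xue and Xue [16]. Xue and Xue constructed empirical likelihood ratios for $\beta$ from complete cases and from imputed values. They preferred the latter because it uses the incomplete cases. On the other hand, Müller and Schick [7] showed that, in the usual root-$n$ theory, efficiency carries over to complete-case estimators. A vanishing response rate was treated for the response mean in [17]. These results do not give the best attainable accuracy for $\beta$ as a function of $n$ and $N$.

The question is difficult even for $N=n$. Series estimators reach the root-$n$ rate if $\alpha+\gamma>q/2$ [3]. Below this threshold, Robins et al. [12,13] obtained the exponent $2(\alpha+\gamma)/(q+2\alpha+2\gamma)$ for closely related functionals, when the design density is known or smooth enough. For orders at most one, differences between close observations need no smoothness of that density [12,14]. Whether this persists for higher orders is a question of Robins, recorded in [11] for the parallel problem of estimating a constant variance. Recent optimality results for black-box nuisance estimators [4,5] concern different model classes.

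The closest earlier work is on that variance problem. A two-scale estimator [2] and a lower bound for rough designs [1] lead to the exponent $2(\alpha+1)/(q+4)$ when $1<\alpha<q/4$. We borrow two ideas from this line of work. One is to correct a close difference by a polynomial fitted on a larger scale. The other is to use a prior in which the design density and the regression function are dependent. These two preprints are quoted from memory, and none of our proofs relies on them.

In this paper we determine the minimax exponent for $\beta$ for all $\alpha,\gamma,q$ and all $N\ge n$. We assume the boundedness and moment conditions in Appendix A, and that $p$ is known or sufficiently smooth. Put
$$s=\frac{\alpha+\gamma}{q},\qquad \lambda=\min(\alpha,1)+\min(\gamma,1),\qquad \rho(n,N)=n^{-1/2}+\big(n^{\lambda}N^{\alpha+\gamma}\big)^{-1/(q+2\lambda)}. \tag{1.2}$$
We attain $\rho(n,N)$, and prove that no estimator improves on it by a power of $n$. To our knowledge this is new for $\beta$ even with complete data.

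The result has two notable features. First, incomplete cases can change the rate of convergence, and enough of them restore the root-$n$ rate however small $\alpha$ and $\gamma$ are. Second, smoothness beyond order one enters (1.2) only through the exponent of $N$. Exploiting it therefore requires covariates, but no further responses.

Section 2 constructs the estimator and the empirical likelihood ratio. Section 3 gives the lower bounds. Section 4 combines these results, and Section 5 concludes. Conditions and proofs are in Appendix A.

## 2. Empirical likelihood for the regression coefficients

Split the sample into three parts of size $\lfloor N/3\rfloor$. The first part supplies local contrasts, the second a fit of the baseline function, and the third the weights. Limits are taken as $n\to\infty$, along any sequence $N\ge n$ and any sequence of distributions satisfying the stated conditions. The results are therefore uniform.

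### 2.1. Local contrasts

Let $\ell=\lceil\max(\alpha,\gamma)\rceil-1$, and let $m$ be the dimension of the space of polynomials of degree at most $\ell$ on $\mathbb R^q$. Partition $[0,1]^q$ into dyadic cubes of side $b$, where $1\le Nb^q<2^q$. Choose $\tau\in(0,1]$.

Consider a cube containing at least $m+2$ units of the first part, complete or not. Select the $m+2$ units with the smallest indices. Let $t_1,\dots,t_{m+2}$ be their $T$-values after the cube is rescaled to $[0,1]^q$. We *accept* the cube if

- $\|t_1-t_2\|\le\tau$, and
- the absolute Vandermonde determinant of $t_3,\dots,t_{m+2}$ is at least half its largest possible value.

Let $L_3,\dots,L_{m+2}$ be the Lagrange polynomials for these last $m$ points. Number the accepted cubes $k=1,\dots,M$. For a variable $V$ with values $V_1,\dots,V_{m+2}$ at the selected units of cube $k$, define
$$\Delta_k(V)=V_1-V_2-\sum_{j=3}^{m+2}\{L_j(t_1)-L_j(t_2)\}V_j. \tag{2.1}$$
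This contrast annihilates polynomials in $T$ of degree at most $\ell$.

### 2.2. Bias-corrected weighted residuals

Fix $a\in(0,1)$. On dyadic cubes of side $h$, with $h^q\asymp n^{-a}$, fit polynomials of degree $\ell$ to $X$ and to $Y$ by least squares, using the complete cases of the second part. Call the fits $\hat g_1$ and $\hat g_2$, and put
$$\tilde X=X-\hat g_1(T),\qquad \tilde Y=Y-\hat g_2(T).$$
A fit with a singular Gram matrix is set to zero.

If $p$ is known, let $\hat W=1/p$.

If $p$ is unknown, we assume that $w$ has Hölder order $r$ in the $D$ continuous coordinates of $Z$, and that the other coordinates are binary. Divide the third part into $L=\lceil\log^2n\rceil$ groups of nearly equal size. A *cell* consists of a value of the binary coordinates and a dyadic cube of side $\bar h$ in the continuous ones, where $\bar h^D\asymp n^{-a}$. Let $\hat w_j$ be the cellwise least squares fit of $\delta/\pi$ in group $j$ by polynomials of degree $\lceil r\rceil-1$. With $\Lambda$ the upper bound for $w$, set
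$$\hat W(z)=\frac1{\pi\Lambda}\sum_{l=0}^{L}\prod_{j=1}^{l}\Big\{1-\frac{\hat w_j(z)}{\Lambda}\Big\}. \tag{2.2}$$
The independent factors in this geometric series avoid the bias caused by inverting an estimate. Related corrections appear in [12]. The use of separate samples for the two nuisance functions follows Newey and Robins [8].

### 2.3. The ratio and its asymptotic properties

Introduce the auxiliary random vectors
$$\hat\eta_k(\beta)=\Delta_k(X)\,\Delta_k\big\{\delta\hat W(Z)(\tilde Y-\tilde X^{\mathsf T}\beta)\big\},\qquad k=1,\dots,M.$$
Incomplete cases enter through $\Delta_k(X)$ and through the coefficients in (2.1). A cube can contribute when only one of its responses is observed. Define
$$\hat R(\beta)=-2\max\Big\{\sum_{k=1}^M\log(Mu_k)\ \Big|\ u_k\ge0,\ \sum_ku_k=1,\ \sum_ku_k\hat\eta_k(\beta)=0\Big\}.$$
Let $\hat\beta$ solve the linear equation $\sum_k\hat\eta_k(\beta)=0$, with $\hat\beta=0$ if the system is singular.

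**Theorem 1.** *Suppose that conditions (C1)–(C4) in Appendix A hold, and that either $p$ is known or (C5) and (C6) hold. If $n\tau^q\to\infty$, then*
$$\hat\beta-\beta=O_P\big\{(n\tau^q)^{-1/2}+\tau^\lambda N^{-s}\big\}.$$
*For $\tau=\tau_*:=\min\{1,(N^{2s}/n)^{1/(q+2\lambda)}\}$, this is $O_P\{\rho(n,N)\}$.*

**Theorem 2.** *Suppose that the conditions of Theorem 1 hold, and that $n\tau^{q+2\lambda}N^{-2s}\to0$. At the true parameter, $\hat R(\beta)\xrightarrow{D}\chi^2_d$. For each fixed $x>0$, the region $\{\beta':\hat R(\beta')\le x\}$ has diameter $O_P\{(n\tau^q)^{-1/2}\}$.*

Take $x$ to be a quantile of $\chi^2_d$, and let $\tau/\tau_*$ tend to zero slowly. The region then has asymptotically exact coverage. Its diameter is of order at most $\rho(n,N)$ times an arbitrarily slowly growing factor.

## 3. Lower bounds for the regression coefficients

Let $\mathcal P_{\rm K}$ be the class of distributions satisfying (C1)–(C4) with a given, known $w$. Let $\mathcal P_{\rm U}$ be the class satisfying (C1)–(C5), with $w$ unknown. We measure the minimax error by
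$$\mathcal R(\mathcal P)=\inf\Big\{x>0:\ \sup_{P\in\mathcal P}P(\|\tilde\beta-\beta\|>x)\le\tfrac14\text{ for some estimator }\tilde\beta\Big\}.$$
The bounds below hold for all sufficiently large $n$ and all $N\ge n$.

### 3.1. Known design density

**Theorem 3.** *For $\mathcal P=\mathcal P_{\rm K}$ or $\mathcal P_{\rm U}$,*
$$\mathcal R(\mathcal P)\ge c\big\{n^{-1/2}+(nN)^{-s/(1+2s)}\big\}.$$
*This remains true if $T$ is known to be uniformly distributed.*

The proof adapts the random sign construction of [13]. The bound matches Theorem 1 when $\lambda=\alpha+\gamma$.

### 3.2. Unknown design density

For higher orders, Theorem 3 can leave a polynomial gap. The next theorem closes it, and is our main result.

**Theorem 4.** *Let $\mathcal P=\mathcal P_{\rm K}$ or $\mathcal P_{\rm U}$. For every $\kappa>0$ there is $c_\kappa>0$ such that*
$$\mathcal R(\mathcal P)\ge c_\kappa n^{-\kappa}\rho(n,N).$$
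*This remains true if $\varepsilon$ is known to be standard normal and independent of $(Z,\delta)$.*

The proof uses two compound Poisson priors. Each jump changes the design density, the conditional law of $X$ and the baseline function together. Conditionally on the covariates, the two priors imitate a change in $\beta$ at every observation that has no unusually close neighbors. The remaining observations help to distinguish the priors only if their responses are observed.

### 3.3. Rough selection probability

Some knowledge of $p$ is needed for the incomplete cases to restore the root-$n$ rate.

**Theorem 5.** *If $\alpha+r\le q/2$, then, whatever the value of $N$,*
$$\mathcal R(\mathcal P_{\rm U})\ge c\,n^{-2(\alpha+r)/(q+2\alpha+2r)}.$$

**Remark 1.** If all coordinates of $X$ are binary, then $D=q$, and (C6) can be met exactly when $\alpha+r>q/2$. Theorem 5 shows that this requirement is sharp apart from equality.

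## 4. The contribution of the incomplete cases

**Theorem 6.** *Let $\mathcal P=\mathcal P_{\rm K}$, or let $\mathcal P=\mathcal P_{\rm U}$ with $\alpha/q+r/D>1/2$.*

1. *For every $\kappa>0$ and all large $n$, $\ c_\kappa n^{-\kappa}\rho(n,N)\le\mathcal R(\mathcal P)\le C\rho(n,N)$.*
2. *If $\max(\alpha,\gamma)\le1$, or if $q\le2$, then $\mathcal R(\mathcal P)\asymp\rho(n,N)$.*
3. *$\mathcal R(\mathcal P)=O(n^{-1/2})$ if and only if $n^{q/(2\alpha+2\gamma)}=O(N)$.*

If $N\asymp n^x$ with $x\ge1$, the minimax exponent is therefore
$$\min\Big\{\frac12,\ \frac{\lambda+x(\alpha+\gamma)}{q+2\lambda}\Big\}.$$
It exceeds the exponent for $n$ complete observations exactly when $\alpha+\gamma<q/2$ and $x>1$. In particular, a fixed proportion of incomplete cases does not change it.

**Remark 2.** For complete data with $\alpha+\gamma<q/2$, the exponent is $(\alpha+\gamma+\lambda)/(q+2\lambda)$. As soon as either order exceeds one, this is strictly smaller than the smooth-design exponent $2(\alpha+\gamma)/(q+2\alpha+2\gamma)$. Robins's question thus has a negative answer for the regression coefficient, including the constant effect of a binary treatment.

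For example, let $q=10$ and $\alpha=\gamma=2$. The complete-data exponent is $3/7$, compared with the smooth-design value $4/9$. The root-$n$ rate is reached when $N$ is of order $n^{5/4}$.

## 5. Concluding remarks

We have found the minimax exponent for $\beta$ as a function of the numbers of complete and incomplete cases, when the selection probability is known or sufficiently smooth. Empirical likelihood attains this exponent with the ordinary chi-squared calibration.

Two gaps remain. When $q\ge3$ and one of the orders exceeds one, the bounds below the root-$n$ threshold differ by a factor $n^{o(1)}$. When $p$ is unknown and $\alpha/q+r/D\le1/2$, we give only lower bounds. In addition, the procedure uses the smoothness orders and is designed for the rate alone. We make no claim about its constants or its small-sample performance.

## Appendix A

For $x>0$, the Hölder norm $\|f\|_x$ is the maximum of the suprema of the derivatives of $f$ up to order $\lceil x\rceil-1$ and of the Hölder constants, with exponent $x-\lceil x\rceil+1$, of the highest of these derivatives. The positive constants $c$ and $C$ may change from line to line, and do not depend on $n$, $N$, $\tau$ or the distribution. Fix $\Lambda\ge4$.

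- **(C1)** The density of $T$ on $[0,1]^q$ lies between $\Lambda^{-1}$ and $\Lambda$.
- **(C2)** $\|g\|_\alpha\le\Lambda$, and each component of $\mu$ has $\gamma$-norm at most $\Lambda$.
- **(C3)** The components of $X$ are bounded by $\Lambda$, and $\operatorname{var}(X\mid T)\ge\Lambda^{-1}I_d$. Also, $E(\varepsilon^2\mid Z)\ge\Lambda^{-1}$ and $E(\varepsilon^4\mid Z)\le\Lambda$.
- **(C4)** $p=\pi w$, with $\Lambda^{-1}\le w\le\Lambda$.
- **(C5)** $X$ ranges over a known product of sets $\{-1,1\}$ and intervals $[-1,1]$, whose uniform law is denoted by $P_0$. The density of $Z$ relative to $P_0\times{\rm Lebesgue}$ lies between $\Lambda^{-1}$ and $\Lambda$. As a function of the $D$ continuous coordinates of $Z$, $\|w\|_r\le\Lambda$.
- **(C6)** The exponent $a\in(0,1)$ in Section 2.2 satisfies $a(\alpha/q+r/D)>1/2$.

**Remark 3.** An exponent satisfying (C6) exists if $\alpha/q+r/D>1/2$. For $q=1$, this is weaker than the requirement $r>(d+1)/2$ in [16]. That paper allows unbounded $X$, which we do not.

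We first prove four lemmas. Lemmas 1–3 are used for the upper bounds, and Lemma 4 for Theorem 4.

**Lemma 1.** *Suppose that (C1)–(C3) hold and $N\tau^q\to\infty$. The coefficients in (2.1) are bounded, and*
$$|\Delta_k(g)|\le C\tau^{\min(\alpha,1)}b^\alpha,\qquad\|\Delta_k(\mu)\|\le C\tau^{\min(\gamma,1)}b^\gamma .$$
*With probability tending to one, $M\asymp N\tau^q$, and all eigenvalues of $H=\sum_k\Delta_k(X)\Delta_k(X)^{\mathsf T}$ lie between $cM$ and $CM$.*

**Proof.** The determinant condition bounds the coefficients of the $L_j$. Hence $|L_j(t_1)-L_j(t_2)|\le C\tau$.

Subtract from $g$ its Taylor polynomial of degree $\lceil\alpha\rceil-1$ at a corner of the cube. This leaves $\Delta_k(g)$ unchanged. In rescaled coordinates the remainder is bounded by $Cb^\alpha$, and its values at $t_1$ and $t_2$ differ by at most $Cb^\alpha\tau^{\min(\alpha,1)}$. This gives the bound for $g$. The proof for $\mu$ is the same.

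The number of cubes with at least $m+2$ units has mean of order $N$. Its variance is $O(N)$ by the Efron–Stein inequality. Given the cube memberships, the rescaled points are independent, with densities between $\Lambda^{-2}$ and $\Lambda^2$. These cubes are therefore accepted independently, each with probability of order $\tau^q$. The claim for $M$ follows.

Given the $T$-values, the summands of $H$ are independent and bounded, with expectations at least $\Lambda^{-1}I_d$. Chebyshev's inequality completes the proof. ∎

Write $U=p\hat W-1$ and $V=g-(\hat g_2-\hat g_1^{\mathsf T}\beta)$. Let $\mathcal D$ consist of all the covariates and of the indicators $\delta$ in the second part. A subscript $\mathcal D$ denotes conditioning on it.

**Lemma 2.** *Under the conditions of Theorem 1, the following hold on a $\mathcal D$-measurable event whose probability tends to one. The function $\hat g_1$ is bounded by $C$. Given $\mathcal D$, the processes $U$ and $V$ are independent, $V$ is independent across cubes of side $h$, and*
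$$|E_{\mathcal D}V(t)|\le Ch^\alpha,\qquad \operatorname{var}_{\mathcal D}V(t)\le C/(nh^q).$$
*If $p$ is known, then $U=0$. Otherwise $U$ is conditionally independent across cells, and*
$$|E_{\mathcal D}U(z)|\le C\bar h^r,\qquad \operatorname{var}_{\mathcal D}U(z)\le CL/(n\bar h^D).$$

**Proof.** Each local fit uses an expected number of at least $cn^{1-a}/L$ points, whose rescaled density is bounded above and below. Apply Bernstein's inequality and a union bound. With probability tending to one, all local sample sizes are comparable to their means, and all normalized Gram matrices have eigenvalues at least $c$.

On this event each fit is a linear smoother that reproduces polynomials. Its weights are bounded by $C$ divided by the local sample size. This gives the claims for $\hat g_1$ and $V$. Since $\operatorname{var}(\delta/\pi\mid Z)\le\Lambda/\pi$, it also shows that each $\hat w_j$ has bias $O(\bar h^r)$ and variance $O\{L/(n\bar h^D)\}$. The independence statements hold because different fits use different units.

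Put $y_j=1-\hat w_j/\Lambda$ and $y=1-w/\Lambda\in[0,1-\Lambda^{-2}]$. For large $n$, both $y$ and the conditional $L^2$ norms of the $y_j$ are at most a constant $y_*<1$. By independence and telescoping, $\prod_{j\le l}y_j$ has bias at most $Cly_*^{l-1}\bar h^r$ as an estimator of $y^l$. Its standard deviation is at most $Cly_*^{l-1}\{L/(n\bar h^D)\}^{1/2}$.

Sum these bounds over $l$. The result follows because $(w/\Lambda)\sum_{l\le L}y^l=1-y^{L+1}$, and $y^{L+1}$ is smaller than any power of $1/n$. ∎

Let $S^2=N\tau^q/\pi$, so that $N\tau^q/S=(n\tau^q)^{1/2}$. Put $\mathbf b=\sum_k\Delta_k(\mu)\Delta_k(g)$. Define matrices $A_k$ by
$$\hat\eta_k(\beta')=\hat\eta_k(\beta)-A_k(\beta'-\beta).$$

**Lemma 3.** *Under the conditions of Theorem 1, there is a matrix $B$, with eigenvalues of order $S^2$ with probability tending to one, such that*
$$B^{-1/2}\Big\{\sum_k\hat\eta_k(\beta)-\mathbf b\Big\}\xrightarrow{D}N(0,I_d),\quad \sum_k\hat\eta_k(\beta)\hat\eta_k(\beta)^{\mathsf T}=B+o_P(S^2),\quad \max_k\|\hat\eta_k(\beta)\|=o_P(S).$$
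*Moreover, $\sum_kA_k=H+o_P(M)$ and $\sum_k\|A_k\|^2=O_P(S^2)$.*

**Proof.** We work on the events of Lemmas 1 and 2. For a selected unit $i$ of accepted cube $k$, written $i\in k$, let $a_i$ be $\Delta_k(X)$ times the coefficient of that unit in (2.1). These vectors are bounded and $\mathcal D$-measurable.

The fits $\hat g_1$ and $\hat g_2$ are polynomials on each cube of side $b$, so $\Delta_k(V)=\Delta_k(g)$. With $p_i=p(Z_i)$, it follows that $\hat\eta_k(\beta)=\eta_k+r_k$, where
$$\eta_k=\sum_{i\in k}a_i\frac{\delta_i\varepsilon_i}{p_i},\qquad r_k=\sum_{i\in k}a_i\Big\{\frac{\delta_i\varepsilon_i}{p_i}U_i+\Big(\frac{\delta_i}{p_i}-1\Big)(1+U_i)V_i+U_iV_i\Big\}+\Delta_k(X)\Delta_k(g).$$

Given $\mathcal D$, the $\eta_k$ are independent and centered. Their total covariance $B$ lies between $cH/\pi$ and $CH/\pi$. Also,
$$S^{-4}\sum_kE_{\mathcal D}\|\eta_k\|^4\le CM\pi^{-3}S^{-4}\le C/(n\tau^q)\to0.$$
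Lyapunov's theorem and Markov's inequality give the three displayed assertions for the $\eta_k$, with $\mathbf b$ omitted.

By Lemma 2, $E_{\mathcal D}U^2$ and $E_{\mathcal D}V^2$ tend to zero uniformly. Hence $E_{\mathcal D}\|r_k\|^2=o(1/\pi)$ and $\sum_k\|r_k\|^2=o_P(S^2)$. To transfer the three assertions to the $\hat\eta_k(\beta)$, it remains to prove that $\sum_kr_k=\mathbf b+o_P(S)$.

The first two terms in braces are centered and uncorrelated across units, so their total is $o_P(S)$. Given the $T$-values, $\sum_k\Delta_k(X)\Delta_k(g)$ has mean $\mathbf b$ and variance $O(Mb^{2\alpha})=o(S^2)$.

The term $\sum_ia_iU_iV_i$ is present only when $p$ is unknown. By (C6), its conditional mean is
$$O(Mh^\alpha\bar h^r)=o(Mn^{-1/2})=o(S).$$
For its variance, use
$$\operatorname{cov}_{\mathcal D}(U_iV_i,U_jV_j)=E_{\mathcal D}(U_iU_j)\operatorname{cov}_{\mathcal D}(V_i,V_j)+E_{\mathcal D}V_i\,E_{\mathcal D}V_j\operatorname{cov}_{\mathcal D}(U_i,U_j).$$
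The first term is $o\{1/(nh^q)\}$, and vanishes unless $i$ and $j$ lie in the same cube of side $h$. The second is $o\{1/(n\bar h^D)\}$, because $Lh^{2\alpha}\to0$. It vanishes unless they lie in the same cell.

Two distinct cubes of side $b$ are both accepted with probability at most $C\tau^{2q}$, and $X$ has a bounded density given $T$. The expected numbers of these two kinds of pairs are therefore at most
$$C\{N\tau^q+(N\tau^q)^2h^q\}\quad\text{and}\quad C\{N\tau^q+(N\tau^q)^2\bar h^D\}.$$
The conditional variance is thus $o_P\{N\tau^q+(N\tau^q)^2/n\}=o_P(S^2)$, as required.

Finally, $A_k=\sum_{i\in k}a_i(\delta_i/p_i)(1+U_i)\tilde X_i^{\mathsf T}$, so $E_{\mathcal D}\|A_k\|^2\le C/\pi$. Removing $U_i$ changes $\sum_kA_k$ by $o_P(M)$. Replacing $\delta_i/p_i$ by one then changes it by $O_P(S)=o_P(M)$. What remains is $H$, since $\Delta_k(\tilde X)=\Delta_k(X)$. ∎

Let $Q=[-1,1]^q$, and let $J\ge0$ be an integer. Among points $t_1,\dots,t_k\in Q$, call $t_i$ *separated* if
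$$\prod_{j\ne i}\min(1,\|t_i-t_j\|/4)\ge2^{-J}.$$

**Lemma 4.** *Fix an integer $K\ge1$ and $\zeta\in(0,1)$. For each $J$ there is a discrete signed measure $\nu$ on triples $(\phi,u,v)$ of functions on $Q$, with*
$$|\phi-1|\le\zeta,\qquad\|u\|_\gamma\le1,\qquad\|v\|_\alpha\le1,$$
*that has the following properties. Its total variation is at most $C_0(J+1)^K2^{\lambda J}$, where $C_0\ge1$ does not depend on $J$. For $0\le k,e\le K$, points $t_1,\dots,t_k\in Q$, a set $A\subset\{1,\dots,k\}$ and indices $i_1,\dots,i_e\le k$ (repetitions allowed),*
$$\int\prod_{i=1}^k\phi(t_i)\prod_{i\in A}u(t_i)\prod_{l=1}^ev(t_{i_l})\,d\nu=\begin{cases}\omega_{i_1},&e=1\text{ and }A=\{i_1\},\\0,&\text{otherwise.}\end{cases} \tag{A.1}$$
*Here $\omega_i=\omega_i(t_1,\dots,t_k)\in[0,1]$, and $\omega_i=1$ if $t_i$ is separated.*

**Proof.** *Step 1: a kernel that is diagonal at the given points.* Let $\psi$ be smooth, radial and nonincreasing in the radius, with $\psi(z)=1$ for $\|z\|\le1$ and $\psi(z)=0$ for $\|z\|\ge2$. Put
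$$\psi_0=1-\psi,\qquad\psi_l(z)=\psi(2^{l-1}z)-\psi(2^lz)\quad(l\ge1).$$
These functions are nonnegative and sum to one away from the origin. Moreover,
$$\psi_l(z)\ne0\quad\Longrightarrow\quad\min(1,\|z\|/4)\le2^{-l}<\|z\|. \tag{A.2}$$

For $x\in\{\alpha,\gamma\}$, define
$$e_{x,l}(t;y,z)=\begin{cases}1-\psi\{2^{l+1}(t-z)\},&x\le1,\\(t-z)^{\mathsf T}(y-z)/\|y-z\|^2,&x>1.\end{cases}$$
When $\psi_l(y-z)\ne0$, this function is zero at $t=z$ and one at $t=y$. Set
$$F_l(t,t';y,z)=\psi_l(y-z)\,e_{\gamma,l}(t;y,z)\,e_{\alpha,l}(t';y,z),$$
with value zero when $y=z$. For $1\le k\le K$, put
$$G_k(t,t';t_1,\dots,t_k)=\sum_{i=1}^k\ \sum_{(l_j)_{j\ne i}:\,\sum l_j\le J}\ \prod_{j\ne i}F_{l_j}(t,t';t_i,t_j),$$
so that $G_1=1$.

The kernel $G_k$ is symmetric in $t_1,\dots,t_k$. At $(t,t')=(t_i,t_{i'})$ it vanishes if $i\ne i'$. If $i=i'$, it equals
$$\omega_i=\sum_{\sum l_j\le J}\ \prod_{j\ne i}\psi_{l_j}(t_i-t_j)\in[0,1].$$
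If $t_i$ is separated, (A.2) shows that every nonzero product has $\sum l_j\le J$. Hence $\omega_i=1$.

*Step 2: separation of variables.* Let $\|G\|_*$ be the infimum of $\sum_\iota|c_\iota|$ over all expansions
$$G=\sum_\iota c_\iota\,u_\iota(t)v_\iota(t')\prod_{j=1}^ka_{\iota j}(t_j),\qquad\|u_\iota\|_\gamma,\ \|v_\iota\|_\alpha,\ \sup|a_{\iota j}|\le1, \tag{A.3}$$
with continuous $a_{\iota j}$. Hölder spaces are algebras, so $\|GG'\|_*\le C\|G\|_*\|G'\|_*$.

Let $f$ be a fixed smooth function of compact support. Expand $f(2^l\cdot)$ in a Fourier series on a fixed, sufficiently large torus. Its coefficient at frequency $\xi$ is a constant times $2^{-lq}\hat f(2^{-l}\xi)$, and $\hat f$ decreases rapidly. Each wave $e^{{\rm i}\xi\cdot(y-z)}$ factorizes. The real and imaginary parts of $e^{{\rm i}\xi\cdot t}$ have $x$-norm at most $C(1+\|\xi\|)^x$. Consequently, for $y,z$ among the $t_j$,
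$$\|f\{2^l(y-z)\}\|_*\le C,\qquad\|f\{2^l(t-z)\}\|_*\le C2^{\gamma l},\qquad\|f\{2^l(t'-z)\}\|_*\le C2^{\alpha l}.$$

A factor $e_{x,l}$ with $x\le1$ thus has norm at most $C2^{xl}$. A factor with $x>1$ is a sum of coordinates of $t-z$ (or $t'-z$), which have bounded norm, multiplied by coordinates of $(y-z)/\|y-z\|^2$. The product of $\psi_l(y-z)$ with $j\le2$ of the latter coordinates equals $2^{jl}f\{2^l(y-z)\}$, where $f$ belongs to a finite list of smooth functions of compact support. For $l=0$ we insert a cutoff equal to one on $Q-Q$.

It follows that $\|F_l\|_*\le C2^{\lambda l}$. The restriction $\sum l_j\le J$ then gives
$$\|G_k\|_*\le C(J+1)^K2^{\lambda J}.$$

*Step 3: polarization.* Vandermonde matrices are invertible. Hence there are finitely supported signed measures $\sigma$ on $[-1,1]$ and $\sigma_k$ on $[1-\zeta/3,1+\zeta/3]$ such that
$$\int y^e\,d\sigma=1\{e=1\},\qquad\int y^e\,d\sigma_k=1\{e=k\},\qquad0\le e\le K.$$
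Take an expansion (A.3) of $G_k$ with $\sum|c_\iota|\le2\|G_k\|_*$. For each term, consider the triples
$$\phi=y_0\Big(1+\frac{\zeta}{3K}\sum_{j=1}^ky_ja_{\iota j}\Big),\qquad u=y'u_\iota,\qquad v=y''v_\iota,$$
under the signed measure
$$\frac{c_\iota(3K/\zeta)^k}{k!}\,\sigma_k(dy_0)\,\sigma(dy_1)\cdots\sigma(dy_k)\,\sigma(dy')\,\sigma(dy'').$$
Let $\nu$ be the sum of the image measures over $\iota$ and $1\le k\le K$. The bounds on the triples and on the total variation are immediate.

Now evaluate the left side of (A.1) at $k$ points. Integration in $y_0$ removes the terms coming from $G_{k'}$ with $k'\ne k$. Integration in $y'$ and $y''$ gives zero unless $A=\{i\}$ for some $i$ and $e=1$. Integration in $y_1,\dots,y_k$ extracts the coefficient of $y_1\cdots y_k$.

The result is the average of $G_k(t_i,t_{i_1};\cdot)$ over the permutations of $t_1,\dots,t_k$. By Step 1, this is the right side of (A.1). ∎

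**Proof of Theorem 1.** We have $\hat\beta-\beta=(\sum_kA_k)^{-1}\sum_k\hat\eta_k(\beta)$. Lemma 1 gives $\|\mathbf b\|\le CM\tau^\lambda N^{-s}$. By Lemma 3, the error is $O_P(S/M+\tau^\lambda N^{-s})$, which is the stated bound.

The choice $\tau_*$ is admissible because $n\tau_*^q\ge n^{2\lambda/(q+2\lambda)}$. If $N^{2s}\le n$, then
$$(n\tau_*^q)^{-1/2}=\tau_*^\lambda N^{-s}=(n^\lambda N^{\alpha+\gamma})^{-1/(q+2\lambda)}\asymp\rho(n,N). \tag{A.4}$$
Otherwise $\tau_*=1$ and $N^{-s}\le n^{-1/2}$. ∎

**Proof of Theorem 2.** The extra condition gives $\mathbf b=o_P(S)$.

Suppose that zero is not interior to the convex hull of the $\hat\eta_k(\beta)$. Then some unit vector $e$ has $e^{\mathsf T}\hat\eta_k\ge0$ for all $k$, and
$$\sum_k(e^{\mathsf T}\hat\eta_k)^2\le\max_k\|\hat\eta_k\|\,\Big\|\sum_k\hat\eta_k\Big\|=o_P(S^2).$$
By Lemma 3, this has probability tending to zero. The three assertions of that lemma now justify the usual Lagrange multiplier expansion ([9]; see also [6, Theorem 2.1]):
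$$\hat R(\beta)=\Big(\sum_k\hat\eta_k\Big)^{\mathsf T}B^{-1}\Big(\sum_k\hat\eta_k\Big)+o_P(1)\xrightarrow{D}\chi^2_d.$$

For the diameter, write $G=\sum_k\hat\eta_k(\beta')$ and $v^2=\sum_k\|\hat\eta_k(\beta')\|^2$. Jensen's inequality gives the dual bound [10]
$$\hat R(\beta')\ge2\sum_k\log\{1+e^{\mathsf T}\hat\eta_k(\beta')\}$$
for every $e$ that makes all the arguments positive. For $G\ne0$, take $e=G/(2v\|G\|)$ and use $\log(1+y)\ge y-y^2$ for $|y|\le1/2$. This gives $\hat R(\beta')\ge\|G\|/v-1/2$.

Put $t=\|\beta'-\beta\|$. By Lemma 3, simultaneously for all $\beta'$,
$$\|G\|\ge cMt-O_P(S),\qquad v\le(1+t)\,O_P(S).$$
On the region we therefore have $t/(1+t)=O_P(S/M)$, uniformly. The claim follows because $S/M\asymp(n\tau^q)^{-1/2}\to0$. ∎

The remaining proofs share three conventions.

First, suppose that two priors on the model have values of $\beta$ at distance $\beta_0$, and that their mixture laws are within $1/4$ in total variation. Then $\mathcal R\ge\beta_0/2$, by the usual testing argument. Only the first coordinate $\beta_1$ will be nonzero.

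Second, it suffices to prove Theorems 3 and 4 for $w\equiv1$, using laws that satisfy (C5). For $\mathcal P_{\rm K}$ we may take $P_0$ uniform on $\{-1,1\}^d$. A sample with any other known $w$ is obtained by randomly deleting responses from one with constant selection probability $\min(1,\lceil\Lambda\rceil\pi)$. This changes $n$ by a bounded factor.

Third, $\chi$ is a smooth function supported in the interior of $Q$, with $\sum_{j\in\mathbb Z^q}\chi(t-j)^2=1$. The *patches* at scale $h$ are the sets $h(j+Q)$ that meet $[0,1]^q$. Each point lies in at most $3^q$ patches. The letters $h$ and $b$ now denote new scales.

**Proof of Theorem 3.** Take $g=0$, $Z$ uniform, standard normal errors and $\beta_1\in\{0,cn^{-1/2}\}$. Pinsker's inequality gives the bound $cn^{-1/2}$. This suffices if $N^{2s}>n$, so assume $N^{2s}\le n$.

Let $\xi_j$ be independent random signs. For a small constant $\zeta$, put
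$$\Xi(t)=\sum_j\xi_j\chi(t/h-j),\qquad u=\zeta h^\gamma\Xi,\qquad v=\zeta h^\alpha\Xi,\qquad\beta_0=\zeta^2h^{\alpha+\gamma}.$$
Let $T$ be uniform, and let $X$ have conditional density $1+x_1u(T)$ relative to $P_0$. Under the two priors, $Y\in\{-1,1\}$ has conditional mean $\pm\{v(T)-\beta_0X_1\}$. Conditions (C1)–(C5) hold, and $\beta_1=\mp\beta_0$.

Condition on all $T_i$ and $\delta_i$, and join two units if they share a patch. Different connected components are independent. Relative to the uniform law, a component with $k$ units has density
$$f^\pm=E_\xi\Big[\prod_i(1+x_{i1}u_i)\prod_{i:\delta_i=1}\{1\pm y_i(v_i-\beta_0x_{i1})\}\Big]\ge4^{-k},$$
where $u_i=u(T_i)$ and $v_i=v(T_i)$. We have $f^+=f^-$ if the component contains no complete case. The same holds if $k=1$, since $Eu_i=Ev_i=0$ and $Eu_iv_i=\beta_0$.

In all other cases, $|f^+-f^-|\le C^k\beta_0$. To see this, first delete the terms $\beta_0x_{i1}$, at a cost of $C^k\beta_0$. The two versions of the second product then have equal expectations, by the symmetry of $\xi$. We may therefore subtract one from the first product without changing $f^+-f^-$. The first product minus one is at most $C^k\zeta h^\gamma$ in absolute value, and the two second products differ by at most $C^k\zeta h^\alpha$.

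Such a component thus contributes at most $C^k\beta_0^2$ to the squared Hellinger distance. Counting spanning trees shows that the expected number of connected sets of size $k$ containing a complete case is at most
$$n\,\frac{N^{k-1}}{(k-1)!}\,k^{k-2}(4h)^{q(k-1)}\le n(CNh^q)^{k-1}.$$
If $Nh^q$ is small enough, summing over $k\ge2$ bounds the squared Hellinger distance between the mixtures by $C\beta_0^2nNh^q$.

Take $h=c_1(nN)^{-1/(q+2\alpha+2\gamma)}$. Then $Nh^q\le c_1^q$, because $N^{2s}\le n$. For small $c_1$, the total variation distance is at most $1/10$. Since $\beta_0\asymp(nN)^{-s/(1+2s)}$, the theorem follows. ∎

**Proof of Theorem 4.** If $N^{2s}>n$, then $\rho(n,N)\le2n^{-1/2}$, and the first paragraph of the preceding proof applies. Assume therefore that $N^{2s}\le n$.

*Step 1: the priors.* Fix $\kappa\in(0,1)$. Choose an integer $K$ with $\kappa K\ge2$ and $\alpha K\ge q$, and then a small constant $\zeta$. Choose $J$ with $\tau_*/2<2^{-J}\le\tau_*$. Let $\nu=\nu^+-\nu^-$ be the Jordan decomposition of the measure in Lemma 4. Put
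$$b=N^{-(1+\kappa)/q},\qquad\theta=\frac{N^{-\kappa}}{C_0(J+1)^K2^{\lambda J}},\qquad\beta_0=\theta\zeta^2b^{\alpha+\gamma}.$$

To each patch at scale $b$, attach an independent Poisson process of marks $(\phi,u,v)$ with intensity $\theta\nu^\pm$. With $t'=t/b-j$, a mark on patch $j$ defines the functions
$$\bar\phi(t)=\phi(t'),\qquad\bar u(t)=\zeta b^\gamma\chi(t')u(t'),\qquad\bar v(t)=\zeta b^\alpha\chi(t')v(t').$$
Outside the patch these are set to $1$, $0$ and $0$. Define
$$F(x,t)=\prod_{\rm marks}\bar\phi(t)\{1+x_1\bar u(t)\},\qquad g(t)=\sum_{\rm marks}\bar v(t).$$
Let $Z$ have density $F/\int F$ relative to $P_0\times{\rm Lebesgue}$. Let the errors be independent standard normal variables. Take $\beta_1=0$ under $+$ and $\beta_1=\beta_0$ under $-$.

Let $\mathcal E$ be the event that no patch carries more than $K$ marks. The prior is the Poisson law restricted to $\mathcal E$, weighted by $(\int F)^N$ and normalized.

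On $\mathcal E$, at most $3^qK$ marks affect any point. Hence $|F-1|\le C\zeta$ and $\|g\|_\alpha\le C\zeta$, where these constants do not depend on $\zeta$. The factors $\bar\phi$ cancel from the conditional density of $X$, which is within $C\zeta$ of one in $\gamma$-norm as a function of $t$. Thus (C1)–(C5) hold for small $\zeta$.

*Step 2: the covariates do not distinguish the priors.* Let $\mathcal G$ be the event that no patch contains more than $K$ of the $T_i$. Under either prior, the $T_i$ follow a mixture of i.i.d. laws with densities at most two. Therefore
$$P^\pm(\mathcal G^c)\le Cb^{-q}(Nb^q)^{K+1}=CN^{1-\kappa K}\to0.$$

Fix covariates in $\mathcal G$. For a mark on patch $j$, write
$$\Gamma_j=\prod_{i:\,T_i\in\text{patch }j}\bar\phi(T_i)\{1+X_{i1}\bar u(T_i)\}\in(0,4^K].$$
Under the unrestricted Poisson law,
$$E\prod_{i=1}^NF(Z_i)=\exp\Big\{\sum_j\theta\int(\Gamma_j-1)\,d\nu^\pm\Big\}.$$
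By (A.1) with $e=0$, this is the same for the two signs. Call it $\Phi(Z_1,\dots,Z_N)$.

Weighting the Poisson law by $\prod_iF(Z_i)$ gives a law $\tilde P^\pm$ under which the patches again carry independent Poisson processes, now with intensities $\theta\Gamma_j\nu^\pm$. Each intensity has mass at most $4^KN^{-\kappa}$. Hence, uniformly on $\mathcal G$,
$$\tilde P^\pm(\mathcal E^c)\le Cb^{-q}N^{-\kappa(K+1)}\to0. \tag{A.5}$$

The weight $(\int F)^N$ in the prior cancels the normalization of the density. On $\mathcal G$, the mixture density of the covariates is thus $\Phi\,\tilde P^\pm(\mathcal E)/C^\pm$, for constants $C^\pm$. Integrating over $\mathcal G$ shows that $C^+/C^-\to1$. The two laws of the covariates are therefore $o(1)$ apart in total variation.

The indicators $\delta_i$ are independent of the marks and covariates, and have the same law under both priors. Given the covariates, the marks have law $\tilde P^\pm(\cdot\mid\mathcal E)$. By (A.5), we may replace this by $\tilde P^\pm$ at a cost of $o(1)$.

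*Step 3: the baseline function imitates a slope.* Under $\tilde P^\pm$, the vector $(g(T_i))_{i\le N}$ is a sum over patches of independent compound Poisson vectors $W_j^\pm$. Each has at most $K$ nonzero coordinates. The joint cumulant of its coordinates $i_1,\dots,i_e$ is
$$\theta\int\Gamma_j\,\bar v(T_{i_1})\cdots\bar v(T_{i_e})\,d\nu^\pm .$$

Expand the product $\prod_i\{1+X_{i1}\bar u(T_i)\}$ in $\Gamma_j$, and apply (A.1). The cumulants of orders $2,\dots,K$ agree for the two signs. The means differ by the vector $d_j$ with coordinates
$$d_{ji}=\beta_0X_{i1}\,\chi(T_i/b-j)^2\,\omega_{ji}.$$
Here $\omega_{ji}$ is the number $\omega_i$ of Lemma 4 for the rescaled points of patch $j$. Thus $W_j^+$ and $W_j^-+d_j$ have equal moments up to order $K$. Their absolute moments of order $K+1$ are $O(b^{\alpha(K+1)})$.

Add a standard normal vector to each. Expand the translated normal density in $L^1$ by Taylor's formula, up to order $K$, in the at most $K$ coordinates involved. The polynomial terms cancel, so the two laws are within $Cb^{\alpha(K+1)}$ in total variation.

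Adding a common independent vector cannot increase this distance. We may therefore replace $W_j^+$ by $W_j^-+d_j$ one patch at a time. The total cost is at most $Cb^{-q+\alpha(K+1)}\to0$.

Up to $o(1)$, the responses under $+$ consequently have the law that they have under $-$, except that the slope $\beta_0$ at unit $i$ is replaced by $\beta_0\bar\omega_i$, where
$$\bar\omega_i=\sum_j\chi(T_i/b-j)^2\omega_{ji}\in[0,1].$$
Let $N_0$ be the number of units with $\delta_i=1$ and $\bar\omega_i<1$. The remaining difference is a shift of Euclidean length at most $\beta_0N_0^{1/2}$ in the observed responses. Since the errors are standard normal, the conditional laws of these responses are within $\beta_0N_0^{1/2}+o(1)$ in total variation.

*Step 4: counting the exceptional units.* If $\bar\omega_i<1$, then unit $i$ is not separated in some patch containing it. On $\mathcal G$, that patch contains $k-1$ other points, for some $2\le k\le K$.

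The function $\min(1,\|z\|/4)^{-q(1-\kappa)}$ is integrable on $Q-Q$. By Markov's inequality, the rescaled positions of $k-1$ points that violate separation form a set of volume at most $C2^{-Jq(1-\kappa)}$. A union bound gives
$$E(N_01_{\mathcal G})\le Cn\sum_{k=2}^K(Nb^q)^{k-1}2^{-Jq(1-\kappa)}\le Cn\tau_*^{q(1-\kappa)}.$$

By (A.4), $\beta_0\le CN^{-\kappa}(n\tau_*^q)^{-1/2}$. Also $\tau_*^{-q}\le n\le N$. It follows that
$$\beta_0^2\,E(N_01_{\mathcal G})\le CN^{-\kappa}\to0.$$
The two mixtures are therefore $o(1)$ apart in total variation, and $\mathcal R\ge\beta_0/2$.

Finally, $J=O(\log n)$ and $N\le n^{1/(2s)}$, so
$$\beta_0\ge cN^{-\kappa(2+s)}\rho(n,N)\ge c\,n^{-\kappa(2+s)/(2s)}\rho(n,N).$$
Since $\kappa$ was arbitrary, the theorem follows. ∎

**Proof of Theorem 5.** Use the priors in the proof of Theorem 3, with $(n,N,\gamma)$ replaced by $(10n,10n,r)$. This is allowed because $\alpha+r\le q/2$. It gives two laws for an auxiliary sample of $10n$ complete observations that are within $1/10$ in total variation. Their slopes are separated by the order stated in the theorem.

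In the actual model, let $Z$ be uniform, so that $\mu=0$. Put $w=\{1+x_1u(t)\}/2$, and keep the same law of $Y$ given $Z$. This distribution belongs to $\mathcal P_{\rm U}$. Each of its $N$ records can be generated as follows.

- With probability $\pi/2$, report an unused auxiliary observation as a complete case.
- With probability $\pi/2$, take an unused auxiliary observation, reverse the sign of $X_1$ and delete $Y$.
- With probability $1-\pi$, report a uniform $Z$ with no response.

The complete cases have subdensity $\pi w$ in $Z$. The incomplete cases have subdensity $(\pi/2)(1-x_1u)+1-\pi=1-\pi w$, as required.

The expected number of auxiliary observations used is $n$, so more than $10n$ are needed with probability at most $1/10$. The mixtures for the actual sample are therefore within $1/5$ in total variation. ∎

**Proof of Theorem 6.** Part 1 combines Theorems 1 and 4.

If $\max(\alpha,\gamma)\le1$, then $\lambda=\alpha+\gamma$, and the bound in Theorem 3 is $c\rho(n,N)$. If $q\le2$ and $\max(\alpha,\gamma)>1$, then $2s>1$, so $\rho(n,N)\asymp n^{-1/2}$ and Theorem 3 again applies. This proves part 2.

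For part 3, Theorems 1 and 3 give
$$c\,(n/N^{2s})^{1/(2+4s)}\le n^{1/2}\mathcal R(\mathcal P)\le C\big\{1+(n/N^{2s})^{q/(2q+4\lambda)}\big\}.$$
Hence $n^{1/2}\mathcal R(\mathcal P)$ is bounded exactly when $n/N^{2s}$ is bounded. ∎

## References

[1] P.M. Aronow, P. Lopatto, On rates attainable under random design: a negative answer to a problem of Robins, preprint, 2026.

[2] E. Dobriban, R. Mukherjee, J.M. Robins, Z. Wang, Improved variance estimation in homoskedastic nonparametric random-design regression via a two-scale approach, preprint, 2026.

[3] S.G. Donald, W.K. Newey, Series estimation of semilinear models, J. Multivariate Anal. 50 (1994) 30–40.

[4] Y. Gu, Optimal use of a black-box learner in semiparametric estimation, arXiv:2607.21541, 2026.

[5] Y. Gu, Q. Yin, T. Cai, J. Fan, Optimally taming biases in black-box models for efficient semiparametric estimation, arXiv:2606.06368, 2026.

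[6] N.L. Hjort, I.W. McKeague, I. Van Keilegom, Extending the scope of empirical likelihood, Ann. Statist. 37 (2009) 1079–1111.

[7] U.U. Müller, A. Schick, Efficiency transfer for regression models with responses missing at random, Bernoulli 23 (2017) 2693–2719.

[8] W.K. Newey, J.M. Robins, Cross-fitting and fast remainder rates for semiparametric estimation, arXiv:1801.09138, 2018.

[9] A.B. Owen, Empirical likelihood ratio confidence regions, Ann. Statist. 18 (1990) 90–120.

[10] A.B. Owen, Empirical Likelihood, Chapman and Hall/CRC, Boca Raton, 2001.

[11] T.S. Richardson, A. Rotnitzky, Causal etiology of the research of James M. Robins, Statist. Sci. 29 (2014) 459–484.

[12] J. Robins, L. Li, E. Tchetgen, A. van der Vaart, Higher order influence functions and minimax estimation of nonlinear functionals, in: Probability and Statistics: Essays in Honor of David A. Freedman, IMS, 2008, pp. 335–421.

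[13] J. Robins, E. Tchetgen Tchetgen, L. Li, A. van der Vaart, Semiparametric minimax rates, Electron. J. Stat. 3 (2009) 1305–1321.

[14] Y. Shen, C. Gao, D. Witten, F. Han, Optimal estimation of variance in nonparametric regression with random design, Ann. Statist. 48 (2020) 3589–3618.

[15] Q. Wang, O. Linton, W. Härdle, Semiparametric regression analysis with missing response at random, J. Amer. Statist. Assoc. 99 (2004) 334–345.

[16] L. Xue, D. Xue, Empirical likelihood for semiparametric regression model with missing response data, J. Multivariate Anal. 102 (2011) 723–740.

[17] Y. Zhang, A. Chakrabortty, J. Bradic, Double robust semi-supervised inference for the mean: selection bias under MAR labeling with decaying overlap, Inf. Inference 12 (2023) 2066–2159.
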